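# Robust Estimation from Low-Dimensional Marginals of Normal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks how much resistance to outliers is lost when a method examines only $q\ge2$ of the $d$ variables at a time. We consider normal data with a fraction $\varepsilon$ of arbitrary outlying cases, and we measure robustness by the asymptotic maximum bias.

Our main result is a formula for the smallest fraction of outliers that makes two normal distributions agree in all their $q$-dimensional marginals. When the variances are at most one and the eigenvalues are at least $\lambda$, the formula is correct up to absolute constants and a factor $\lambda^{-1}\min\{q,\sqrt{\log(e+d/q^2)}\}$. The logarithm cannot be removed.

The formula gives, with the same accuracy, the least gross-error sensitivity of every smooth parameter. Plugging in medians, mads and Kendall correlations turns out to be optimal among all pairwise methods, up to a factor of order $1/\lambda$. On the other hand, marginals of dimension $\sqrt{d/\lambda}$ are as informative as the full distribution, up to an absolute constant in $\varepsilon$. For well-conditioned models we also obtain the exact order of the minimax bias of location and scatter for every $q$, and we show that a fraction of order $1/k$ of outliers defeats every pairwise method of sequencing $2k$ important covariates.

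## 1 Introduction

### 1.1 Motivation

Khan (2006) robustified forward selection, stepwise regression and Least Angle Regression (LARS) by estimating each of their ingredients from one or two columns of the data (see also Khan, Van Aelst and Zamar 2007). Section 2.4.2 of that thesis notes that outliers in three or more dimensions can escape such methods, and judges this cost to be very small. The cost is not quantified there.

Three questions arise. How large is the cost for a given parameter? Could a better pairwise method avoid it? And how many variables must be examined jointly before it disappears? These questions concern all the methods that use low-dimensional marginals, and cannot be settled by analyzing particular estimates.

### 1.2 Summary of the results

Let $P$ be normal, with variances at most one and eigenvalues at least $\lambda$. The classical estimate of a smooth parameter has a quadratic influence function $F$. We show that the least gross-error sensitivity attainable from $q$-dimensional marginals is governed by

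$$S_q(F,P)=\mathrm{SD}_P(F)+\frac1q\sum_{j=1}^d\big\{E_P(\partial_jF)^2\big\}^{1/2}+\frac1{q^2}\,\|\nabla^2F\|_\square, \tag{1.1}$$

where $\|A\|_\square=\max\{u^tAv:u,v\in[-1,1]^d\}$. Every method pays the first term. The other two are the cost of looking at $q$ variables at a time.

The upper bound holds with an absolute constant. The lower bound loses a factor $\lambda$ and, in the middle term only, a factor that is at most logarithmic. The latter is bounded for pairwise methods, for $q\ge\sqrt d$, and for parameters such as regression coefficients whose $\nabla^2F$ has bounded rank.

### 1.3 Organization of subsequent sections

Section 2 reviews earlier work and gives the definitions. Section 3 states the main theorem. Sections 4 and 5 prove it by constructing the outliers and the tests, respectively. Section 6 derives the minimax bias, and Section 7 contains two regression examples. Section 8 concludes, and the Appendix contains two technical derivations.

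## 2 Review: pairwise methods and minimax bias

### 2.1 Earlier work

Pairwise robust covariance matrices go back at least to Gnanadesikan and Kettenring (1972). Alqallaf, Konis, Martin and Zamar (2002) used them for large datasets. Loh and Tan (2018) proved entrywise error bounds of order $\varepsilon$ for rank-based versions under cellwise contamination. Raymaekers and Rousseeuw (2023) survey these methods and expect them to suffer under adversarial outliers. We are not aware of a published lower bound for the whole class.

For unrestricted estimates, the minimax bias is determined by the total variation distance (Donoho and Liu 1988; He and Simpson 1993; Chen, Gao and Ren 2018). The order of this distance between normal distributions is known (Devroye, Mehrabian and Reddad 2018). Theorem 3.1 below is the corresponding result for $q$-dimensional marginals.

Several of our tools come from computer science. Bogdanov, Ishai, Viola and Williamson (2016) relate equality of marginals to approximation by low-degree polynomials, where square-root phenomena are familiar (Nisan and Szegedy 1994). Belovs (2019) found a quadratic gain for quantum algorithms that distinguish two distributions from independent draws. Aaronson et al. (2016) applied Grothendieck's inequality to bounded quadratic polynomials. Our Lemma 5.2 is modelled on the state conversion algorithm of Lee et al. (2011), and uses a matrix pencil in the manner of Bessmertnyĭ (2002). No quantum theory is needed to read its proof.

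### 2.2 Definitions and notation

The letters $c,C,\varepsilon_0$ denote positive absolute constants, which may change from line to line. Normal distributions are nonsingular unless they are used as added noise. For finite signed measures on $\mathbb R^d$, we write $\nu\equiv_q\nu'$ if all their marginals of dimension at most $q$ agree.

**Definition 2.1. ($q$-wise functionals and confusion)** *A functional $T$ is $q$-wise if $H\equiv_qH'$ implies $T(H)=T(H')$. Distributions $P$ and $P'$ are confusable at level $\varepsilon$ if*

$$(1-\varepsilon)P+\varepsilon Q\ \equiv_q\ (1-\varepsilon)P'+\varepsilon Q'$$

*for some distributions $Q$ and $Q'$. The infimum of such levels is denoted by $\varepsilon_q(P,P')$.*

A pair that is confusable at one level is confusable at all larger levels. The population versions of the plug-in algorithms of Khan (2006) are 2-wise, or *pairwise*. Every functional is $d$-wise.

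For a parameter $\theta$ on a class $\Theta$, the minimax bias is

$$B_q(\varepsilon,\Theta)=\inf_{T\ q\text{-wise}}\ \sup_{P\in\Theta,\,Q}\big\|T((1-\varepsilon)P+\varepsilon Q)-\theta(P)\big\|.$$

Let $\omega_q(\varepsilon)$ be the supremum of $\|\theta(P)-\theta(P')\|$ over the pairs in $\Theta$ that are confusable at level $\varepsilon$. Then

$$\omega_q(\varepsilon)/2\le B_q(\varepsilon,\Theta)\le\omega_q(\varepsilon). \tag{2.1}$$

The first inequality is the usual two-point bound. For the second, let $T$ report $\theta(P)$ for any $P\in\Theta$ that is compatible with the marginals.

Let $\mathcal F_q$ be the set of functions $f:\mathbb R^d\to[-1,1]$ that are finite sums of bounded Borel functions of at most $q$ variables each. With $\|\cdot\|$ the total variation norm, define

$$D_q(H,H')=\sup_{f\in\mathcal F_q}|E_Hf-E_{H'}f|,\qquad |\nu|_q=\inf\{\|\nu'\|:\nu'\equiv_q\nu\}.$$

We have

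$$D_q(P,P')/4\le\varepsilon_q(P,P')\le|P-P'|_q/2. \tag{2.2}$$

Indeed, confusion at level $\varepsilon$ gives $(1-\varepsilon)D_q\le2\varepsilon$, and $D_q\le2$. Conversely, if $\nu\equiv_qP-P'$, the positive and negative parts of $\nu$ both have mass $\|\nu\|/2$. We then normalize the relation $P+\nu^-\equiv_qP'+\nu^+$.

Adding the same independent noise to two distributions cannot increase $D_q$, because averages of translates of $f\in\mathcal F_q$ belong to $\mathcal F_q$. Since marginalization commutes with convolution,

$$|\nu*\nu'|_q\le|\nu|_q\,|\nu'|_q. \tag{2.3}$$

Also, $|\cdot|_q$ is a continuous seminorm on $L^1$, so it satisfies the triangle inequality for integrals.

For matrices, $\langle A,D\rangle=\mathrm{tr}(A^tD)$, and $\|M\|_{\rm row}$ is the largest Euclidean norm of a row of $M$. The norm dual to $\|\cdot\|_\square$ is

$$\|D\|_\pi=\min\Big\{\sum_l|c_l|:\ D=\sum_lc_lu_lv_l^t,\ \ u_l,v_l\in[-1,1]^d\Big\}.$$

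Grothendieck's inequality (see Pisier 2012) states that $\sum_{j,k}A_{jk}\langle x_j,y_k\rangle\le2\|A\|_\square$ for vectors $x_j,y_k$ of length at most one. Taking vectors $y_k$ with Gram matrix $W\succeq0$ gives, for symmetric $A$,

$$\sum_j(AWA)_{jj}^{1/2}\le2\|A\|_\square\max_jW_{jj}^{1/2}. \tag{2.4}$$

## 3 Confusion expressed in terms of quadratic functions

For $P=N(\mu,\Sigma)$ and $P'=N(\mu+\delta,\Sigma+\Delta)$, let

$$\rho_q(P,P')=\sup\{E_{P'}F-E_PF:\ \deg F\le2,\ S_q(F,P)\le1\},$$

and let $L=\min\{q,\sqrt{\log(e+d/q^2)}\}$.

**Theorem 3.1. (Confusion of two normal distributions)** *Let $q\ge2$, and suppose that $\Sigma_{jj}\le1$ for all $j$.*

*(a) We have $4\varepsilon_q(P,P')\ge D_q(P,P')\ge c\min\{1,\rho_q(P,P')\}$.*

*(b) If both covariance matrices have eigenvalues at least $\lambda$, then*

$$\varepsilon_q(P,P')\le\frac{CL}{\lambda}\min\{1,\rho_q(P,P')\}.$$

*(c) There is a sequence of examples with $\lambda=1/2$, $L\to\infty$ and $\varepsilon_q\ge cL\rho_q>0$.*

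To prove this theorem, we need the dual form of $\rho_q$. Consider all the decompositions

$$\delta=\Sigma^{1/2}\delta_0+\delta_1,\qquad \Delta=\Sigma^{1/2}\Delta_0\Sigma^{1/2}+M\Sigma^{1/2}+\Sigma^{1/2}M^t+\Delta_2, \tag{3.1}$$

with $\Delta_0$ and $\Delta_2$ symmetric. For any $q\ge1$, define

$$\|\delta\|_\Sigma=\min\{\|\delta_0\|_2+q\|\delta_1\|_\infty\},\qquad \|\Delta\|_\Sigma=\min\{\|\Delta_0\|_F+q\|M\|_{\rm row}+q^2\|\Delta_2\|_\pi\}.$$

The norm dual to $\eta=\|\delta\|_\Sigma+\|\Delta\|_\Sigma$ is

$$m_\Sigma(a,A)=\max\Big\{\|\Sigma^{1/2}a\|_2,\ \frac{\|a\|_1}q,\ \|\Sigma^{1/2}A\Sigma^{1/2}\|_F,\ \frac2q\sum_j(A\Sigma A)_{jj}^{1/2},\ \frac{\|A\|_\square}{q^2}\Big\}. \tag{3.2}$$

Write $F(x)=a_0+a^t(x-\mu)+(x-\mu)^tA(x-\mu)$, with $A$ symmetric. Then

$$\mathrm{Var}_P(F)=\|\Sigma^{1/2}a\|_2^2+2\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2,\qquad E_P(\partial_jF)^2=a_j^2+4(A\Sigma A)_{jj},$$

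so that $m_\Sigma\le S_q\le7m_\Sigma$. Since $E_{P'}F-E_PF=a^t\delta+\langle A,\Delta+\delta\delta^t\rangle$, it follows that

$$\rho_q\le\|\delta\|_\Sigma+\|\Delta+\delta\delta^t\|_\Sigma\le7\rho_q.$$

Expanding $\delta\delta^t$ by (3.1) gives $\|\delta\delta^t\|_\Sigma\le\|\delta\|_\Sigma^2$. Separating the cases $\|\delta\|_\Sigma\le1$ and $\|\delta\|_\Sigma>1$, we obtain

$$\tfrac12\min\{1,\eta\}\le\min\{1,\|\delta\|_\Sigma+\|\Delta+\delta\delta^t\|_\Sigma\}\le2\min\{1,\eta\}. \tag{3.3}$$

Thus $\rho_q$ may be replaced by $\eta$ in parts (a) and (b). We also need the following lemma, whose proof is in Section 9.1.

**Lemma 3.1. (Change of reference distribution)**

*(a) There is $W\succeq0$ with $W_{jj}\le\|\Delta\|_\Sigma/q^2$ such that $\pm\Delta\preceq\|\Delta\|_\Sigma\,\Sigma+W$.*

*(b) Let $\tilde P$ be normal with $E_{\tilde P}(X-\mu)(X-\mu)^t\preceq b\Sigma+W$, where $b\ge1$, $W\succeq0$ and $W_{jj}\le b/q^2$. Then $S_q(F,\tilde P)\le Cb\,S_q(F,P)$ for every quadratic $F$.*

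Parts (b), (a) and (c) of the theorem are proved in Sections 4, 5 and 9.2, respectively. Part (a) already answers the third question of Section 1.1.

**Corollary 3.1. (Marginals of dimension $\sqrt{d/\lambda}$ suffice)** *Suppose that the correlation matrix of $P$ has eigenvalues at least $\lambda$, and let $q\ge\max\{2,\sqrt{d/\lambda}\}$. Then, for every normal $P'$,*

$$\varepsilon_q(P,P')\ge c\min\{1,\ \|\Sigma^{-1/2}\delta\|_2+\|\Sigma^{-1/2}\Delta\Sigma^{-1/2}\|_F\}\ge c'\varepsilon_d(P,P'),$$

*where $c'>0$ is also absolute. Hence, on any class of such $P$, every parameter satisfies $B_q(\varepsilon,\Theta)\le2B_d(C\varepsilon,\Theta)$ for $0<\varepsilon\le\varepsilon_0$.*

**Proof.** We can rescale the variables to have unit variances. Then

$$\sum_j\{E_P(\partial_jF)^2\}^{1/2}\le\Big\{\frac d\lambda E_P\nabla F^t\Sigma\nabla F\Big\}^{1/2}\le\sqrt{\frac{2d}\lambda}\,\mathrm{SD}_P(F),$$

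and $\|A\|_\square\le d\|A\|_{\rm op}\le(d/\lambda)\mathrm{SD}_P(F)$. So $S_q\le C\,\mathrm{SD}_P$, and the first inequality follows by duality. The second follows from (2.2) and Pinsker's inequality. The last statement follows from (2.1). ■

## 4 Construction of the outliers

We first show that a small change in all the coordinates can be imitated by a signed measure whose mass does not depend on $d$. Let $\varphi_d$ be the standard normal density on $\mathbb R^d$.

**Lemma 4.1. (Simultaneous change of all coordinates)** *Let $\psi$ have mean zero and variance one under $N(0,1)$. Then*

$$\Big|\sum_ju_j\psi(x_j)\,\varphi_d\Big|_q\le q\|u\|_\infty.$$

**Proof.** By homogeneity and convexity we may take $u_j=\pm1$. For every real $\omega$,

$$p_\omega(x)=\prod_j\big\{\cos(\omega/2)+u_j\psi(x_j)\sin(\omega/2)\big\}^2\varphi_1(x_j)$$

is a product of probability densities. Each of its $q$-dimensional marginals is a trigonometric polynomial of degree at most $q$ in $\omega$.

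The interpolation formula of M. Riesz (Zygmund 1959, Chapter X) provides points $\omega_l$ and weights $c_l$, with $\sum|c_l|=q$, such that $t'(0)=\sum c_l\,t(\omega_l)$ for all such polynomials $t$. Therefore

$$\sum_ju_j\psi(x_j)\,\varphi_d=\partial_\omega p_\omega\big|_{\omega=0}\ \equiv_q\ \sum_lc_l\,p_{\omega_l}.\qquad■$$

Let $\|u\|_{(q)}=\min\{\|u'\|_2+q\|u''\|_\infty:u=u'+u''\}$, and let $Z\sim N(0,I)$.

**Lemma 4.2. (Infinitesimal changes)** *Let $\Sigma\succeq\lambda I$, with $\lambda\le1$. Let $p$ be a normal density with covariance matrix at least $\Sigma/2$, and put $\dot p=-\delta^t\nabla p+\frac12\langle\Delta,\nabla^2p\rangle$. For every decomposition (3.1),*

$$|\dot p|_q\le\frac C\lambda\Big\{\|\delta_0\|_2+q\|\delta_1\|_\infty+\|\Delta_0\|_F+E\|MZ\|_{(q)}+q^2\|\Delta_2\|_\pi\Big\}. \tag{4.1}$$

*If also $\Sigma_{jj}\le2$ for all $j$, then $|\dot p|_q\le(CL/\lambda)(\|\delta\|_\Sigma+\|\Delta\|_\Sigma)$.*

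**Proof.** Let $g$ be the density of $N(0,\sigma^2I)$, with $\sigma^2=\lambda/8$, and let $k$ be the density of $N(0,\Sigma/4)$. Then $p$ is the convolution of $g*g*k$ with a normal distribution. We can place each derivative on any factor and apply (2.3).

At $x=\Sigma^{1/2}z/2$ we have $\Sigma^{1/2}\nabla k=-2zk$ and $\Sigma^{1/2}(\nabla^2k)\Sigma^{1/2}=4(zz^t-I)k$. So the terms in $\delta_0$ and $\Delta_0$ have $L^1$ norms at most $C\|\delta_0\|_2$ and $C\|\Delta_0\|_F$.

Lemma 4.1, together with $E|u^tZ|\le\|u\|_2$, gives

$$|u^t\nabla g|_q\le\|u\|_{(q)}/\sigma. \tag{4.2}$$

This bounds the term in $\delta_1$. It also bounds the term in $\Delta_2$, because

$$\langle uv^t,\nabla^2(g*g)\rangle=(u^t\nabla g)*(v^t\nabla g).$$

For the remaining term, we apply (4.2) inside the expectation

$$\langle M\Sigma^{1/2},\nabla^2(g*k)\rangle=-2E\big\{(MZ)^t\nabla g(\,\cdot-\Sigma^{1/2}Z/2)\big\}.$$

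This proves (4.1).

For the last claim, suppose that $\|M\|_{\rm row}=1$. Winsorize the entries of $MZ$ at $t=\{2\log(e+d/q^2)\}^{1/2}$. Since $E(|Z_1|-t)_+^2\le e^{-t^2/2}$,

$$E\|MZ\|_{(q)}\le qt+(de^{-t^2/2})^{1/2}\le q(t+1).$$

Alternatively, (2.4) and duality give $\|M\Sigma^{1/2}+\Sigma^{1/2}M^t\|_\pi\le C$, so this term can be included in $\Delta_2$ at a cost $Cq^2$. The better of the two choices costs at most $CqL$. ■

**Proof of Theorem 3.1(b).** We may assume $\eta\le1/2$, since otherwise the claim is trivial. Let $\Sigma'=\Sigma+\Delta$. By Lemma 3.1(a), we have $\Sigma'_{jj}\le2$ and $\Sigma\preceq2\Sigma'+2W$, where $2W_{jj}\le1/q^2$.

Lemma 3.1(b), applied to centered distributions, gives $m_\Sigma\le Cm_{\Sigma'}$. By duality, $\|\delta\|_{\Sigma'}+\|\Delta\|_{\Sigma'}\le C\eta$.

Let $p_t$ be the density of $N(\mu+t\delta,\Sigma+t\Delta)$. By the heat equation, $P'-P=\int_0^1\dot p_t\,dt$. We apply Lemma 4.2 with $\Sigma$ for $t\le1/2$, and with $\Sigma'$ for $t>1/2$. This gives $|P-P'|_q\le CL\eta/\lambda$, and (2.2) completes the proof. ■

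## 5 Construction of the tests

### 5.1 The pairwise plug-in estimate

Let $\hat\mu_j(H)$ and $s_j(H)$ be the median and the normalized mad of the $j$th variable. For independent $X,X'\sim H$, let

$$\tau_{jk}(H)=E\{\mathrm{sign}(X_j-X_j')\,\mathrm{sign}(X_k-X_k')\},\qquad \hat\Sigma_{jk}(H)=s_js_k\sin(\pi\tau_{jk}/2).$$

The functional $(\hat\mu,\hat\Sigma)$ is pairwise, and it is Fisher-consistent at normal distributions. The series argument below is of the type used by Wegkamp and Zhao (2016) for the operator norm.

**Lemma 5.1. (Error of the plug-in estimate)** *If $\Sigma_{jj}\le1$ for all $j$ and $D_2(H,P)=t\le c$, then*

$$\|\hat\mu(H)-\mu\|_\infty+\|\hat\Sigma(H)-\Sigma\|_\pi\le Ct.$$

**Proof.** The marginal distribution functions of $H$ and $P$ differ by at most $t$. So their medians and mads differ by at most $Ct$.

If $\|A\|_\square\le1$, the function $x\mapsto\mathrm{sign}(x-x')^tA\,\mathrm{sign}(x-x')$ belongs to $\mathcal F_2$ for each $x'$. Replacing $H$ by $P$ in one argument at a time gives $\|\tau(H)-\tau(P)\|_\pi\le2t$. Moreover, $\|\tau\|_\pi\le1$ at every distribution.

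By its definition, $\|\cdot\|_\pi$ is submultiplicative under entrywise products. The sine series therefore shows that the two matrices $(\sin(\pi\tau_{jk}/2))$ have norms at most $\sinh(\pi/2)$, and that they differ by at most $\pi t\cosh(\pi/2)$. Finally, the two matrices $ss^t$ have norms at most $C$ and differ by at most $Ct$. ■

### 5.2 Bounded approximation of a quadratic score

A quadratic function is itself pairwise, but it is unbounded, and truncating it produces a function of all $d$ variables. The following lemma constructs a bounded score from functions of $q$ variables. It is the main step of the proof, and it does not require normality.

**Lemma 5.2. (Bounded $q$-wise scores)** *Let $X$ be a random vector with finite fourth moments, and let $F$ be a real quadratic function. Let $\Gamma\ge1$ satisfy*

$$\Gamma>\sum_j(1+\|X_j\|_{L^4}^2)\,\|\partial_jF(X)\|_{L^4}.$$

*Then there is $f\in\mathcal F_q$ such that*

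$$E\Big|f(X)-\frac{F(X)}{1+F(X)^2}\Big|\le9\,(\Gamma/q)^{1/4}.$$

**Proof.** Write $F(x)=a_0+a^tx+x^tAx$. We assume that $A$ is invertible and obtain the constant $2+2\pi<9$. A small perturbation of $A$ then gives the general case. Choose $\alpha_j>\|\partial_jF(X)\|_{L^4}$ with $\sum_j(1+\|X_j\|_{L^4}^2)\alpha_j\le\Gamma$.

*Step 1: an analytic family.* Let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+1}$. Put

$$b_j^\pm=\frac12\Big\{\sqrt{\alpha_j}\,e_0\pm\frac{a_je_0+2e_j}{\sqrt{\alpha_j}}\Big\},\qquad h(t,w)=\frac{1-w\zeta(t)}{1+w\zeta(t)},\qquad \zeta(t)=\frac{1+it}{1-it}.$$

Define the complex symmetric matrix

$$G(x,w)=e_0e_0^t-i\,\mathrm{diag}(a_0,-A^{-1})+\sum_{j,\pm}h(\pm x_j,w)\,b_j^\pm(b_j^\pm)^t.$$

For $|w|<1$ we have $\mathrm{Re}\,h>0$. Since the $b_j^\pm$ span $\mathbb R^{d+1}$, the Hermitian part of $G$ is positive definite, and $G$ is invertible. Let $\xi=G^{-1}e_0$ and $\Phi(x,w)=\xi_0$. The real part of $\bar\xi^{\,t}G\xi=\bar\xi_0$ is

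$$|\xi_0|^2+\sum_{j,\pm}\mathrm{Re}\,h(\pm x_j,w)\,|\xi^tb_j^\pm|^2=\mathrm{Re}\,\xi_0. \tag{5.1}$$

Hence $|\Phi|\le1$, and the sum in (5.1) is at most one.

The function $\Phi$ is analytic in $w$, say $\Phi(x,w)=\sum_n\phi_n(x)w^n$. Now $h(t,w)=1+2\sum_{n\ge1}(-\zeta(t))^nw^n$. So $G(x,0)$ does not depend on $x$, and every other Taylor coefficient of $G$ is a sum of bounded functions of one variable. By the Neumann series, $\phi_n$ is a finite sum of bounded functions of at most $n$ variables.

*Step 2: the value near $w=1$.* Since $h(t,1)=-it$,

$$G(x,1)=e_0e_0^t-i\begin{pmatrix}a_0+a^tx&x^t\\x&-A^{-1}\end{pmatrix}.$$

Thus $\chi=(1-iF(x))^{-1}(1,Ax)$ solves $G(x,1)\chi=e_0$. Moreover,

$$\sum_\pm|\chi^tb_j^\pm|^2\le\tfrac12\{\alpha_j+(\partial_jF(x))^2/\alpha_j\}.$$

Let $0\le r<1$ and $s=(1-r)/(1+r)$. Then $h(t,r)=(s-it)/(1-ist)$, which gives

$$\frac{|h(t,r)-h(t,1)|^2}{\mathrm{Re}\,h(t,r)}=s(1+t^2).$$

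With $\xi$ evaluated at $w=r$, symmetry gives $\chi_0-\xi_0=\chi^t\{G(x,r)-G(x,1)\}\xi$. By the Cauchy–Schwarz inequality and (5.1),

$$\Big|\Phi(x,r)-\frac1{1-iF(x)}\Big|^2\le\frac s2\sum_j(1+x_j^2)\Big\{\alpha_j+\frac{(\partial_jF(x))^2}{\alpha_j}\Big\}.$$

At $x=X$, the right-hand side has expectation at most $(1-r)\Gamma$.

*Step 3: truncation.* Let

$$\tilde f(x)=\sum_{n=0}^q\Big(1-\frac n{q+1}\Big)r^n\phi_n(x).$$

This is the average of $\Phi(x,re^{i\omega})$ with respect to the Fejér kernel, so $|\tilde f|\le1$ everywhere. That kernel gives mass at most $\pi/(qv)$ to the set $v<|\omega|\le\pi$. Also, Cauchy's estimate gives $|\partial_w\Phi|\le1/(1-r)$ on $|w|=r$. With $v=\sqrt{(1-r)/q}$, we obtain

$$|\tilde f(x)-\Phi(x,r)|\le\frac v{1-r}+\frac{2\pi}{qv}=\frac{1+2\pi}{\sqrt{q(1-r)}}.$$

We now take $1-r=(q\Gamma)^{-1/2}$ and $f=\mathrm{Im}\,\tilde f$. ■

### 5.3 Proof of Theorem 3.1(a)

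The error in Lemma 5.2 does not decrease when $P'$ approaches $P$. We therefore magnify the difference between the two distributions before using the lemma. We first show that, for an absolute integer $K$ and every $q\ge1$,

$$D_{Kq}(P,P')\ge c\min\{1,\eta\}. \tag{5.2}$$

We can assume that $\mu=0$ and $\eta>0$.

*Reduction.* For $0<t\le1$, consider the transformation $x\mapsto\sqrt t\,x+\sqrt{1-t}\,X'$, with independent $X'\sim P$. It preserves $P$, replaces $(\delta,\Delta)$ by $(\sqrt t\,\delta,t\Delta)$, and does not increase $D_{Kq}$. So we can assume $\eta\le1$.

*Magnification.* Let $J=\lceil1/\eta\rceil$, so that $1\le J\eta\le2$. By Lemma 3.1(a), $\pm J\Delta\preceq R=2\Sigma+W$, where $W\succeq0$ and $W_{jj}\le2/q^2$. Define

$$P_l=N(l\delta,\ \Sigma+R+l\Delta),\qquad l=0,\dots,J.$$

The distributions $P_l$ and $P_{l+1}$ are obtained from $P$ and $P'$ by adding the same noise $N(l\delta,R+l\Delta)$. Therefore

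$$D_{Kq}(P_0,P_J)\le J\,D_{Kq}(P,P'). \tag{5.3}$$

Since $\|J^2\delta\delta^t\|_\Sigma\le4$, Lemma 3.1(a) also shows that $P_0$ and $P_J$ satisfy the condition of Lemma 3.1(b) with $b=9$. In particular, $EX_j^2\le18$ under both distributions.

*Testing.* Apply (3.3) to $(J\delta,J\Delta)$. By duality, there is a quadratic $F$ with

$$S_q(F,P)\le14,\qquad E_{P_0}F=0,\qquad E_{P_J}F=1.$$

By Lemma 3.1(b), $S_q(F,P_0)$ and $S_q(F,P_J)$ are at most $C$. Now $|y/(1+y^2)-y|\le y^2/2$. So, for a small absolute constant $t\le1$, the expectations of $tF/(1+t^2F^2)$ under $P_J$ and $P_0$ differ by at least $t-Ct^2\ge t/2$.

We apply Lemma 5.2 to $tF$ and $X\sim(P_0+P_J)/2$, with $Kq$ in place of $q$. The $L^4$ norm of a normal variable is at most $3^{1/4}$ times its $L^2$ norm, so we may take $\Gamma=Cq$. The errors under $P_0$ and $P_J$ add up to at most $18(C/K)^{1/4}$, which is below $t/4$ for a suitable absolute $K$. Hence $D_{Kq}(P_0,P_J)\ge t/4$, and (5.3) gives (5.2).

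*Conclusion.* For $q\ge K$, we use (5.2) with $\lfloor q/K\rfloor$ in place of $q$. This changes $\eta$ by a factor of at most $4K^2$. For $2\le q<K$, Lemma 5.1 with $H=P'$ gives

$$D_q(P,P')\ge c\min\{1,\|\delta\|_\infty+\|\Delta\|_\pi\}\ge cK^{-2}\min\{1,\eta\}.\qquad■$$

## 6 Minimax bias

### 6.1 Gross-error sensitivity

Let $\theta(\mu,\Sigma)$ be real-valued and continuously differentiable, with gradient $(a,A)$ at $P$. Its classical estimate has the influence function

$$F(x)=a^t(x-\mu)+\langle A,(x-\mu)(x-\mu)^t-\Sigma\rangle.$$

We define the least gross-error sensitivity of $q$-wise functionals by

$$\gamma_q=\inf_U\ \limsup_{\varepsilon\to0}B_q(\varepsilon,U)/\varepsilon,$$

where $U$ runs over the neighborhoods of $P$ in the normal family.

**Theorem 6.1. (Least gross-error sensitivity)** *Let $q\ge2$, $\Sigma_{jj}\le1$ for all $j$, and $\Sigma\succeq\lambda I$. Put $L_F=\min\{L,\sqrt{1+\mathrm{rank}\,A}\}$. Then*

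$$c\lambda\Big[\mathrm{SD}_P(F)+\frac1{qL_F}\sum_j\{E_P(\partial_jF)^2\}^{1/2}+\frac{\|\nabla^2F\|_\square}{q^2}\Big]\le\gamma_q\le C\,S_q(F,P).$$

*Moreover, the sensitivity of $\theta(\hat\mu,\hat\Sigma)$ is at most $C(\|a\|_1+\|A\|_\square)$, and hence at most $Cq^2\gamma_q/\lambda$.*

**Proof.** In a small convex neighborhood of $(\mu,\Sigma)$ the variances are at most four. Halving the variables changes only the constants, so Theorem 3.1(a) and Lemma 5.1 apply there.

For small $\varepsilon$, confusable pairs satisfy $\eta\le C\varepsilon$. The mean value theorem, the continuity of (3.2), and (2.1) give the upper bound. Since $\varepsilon$-contamination moves a distribution by at most $2\varepsilon$ in $D_2$, Lemma 5.1 gives the bound for the plug-in estimate in the same way.

For the lower bound, suppose that Lemma 4.2 gives $|\dot p|_q\le C/\lambda$ for a direction $(\delta,\Delta)$. For small $\varepsilon$, integration shows that $P$ and $N(\mu+t\delta,\Sigma+t\Delta)$ are confusable at level $\varepsilon$ when $t=c\lambda\varepsilon$. Hence

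$$\gamma_q\ge c\lambda\,|a^t\delta+\langle A,\Delta\rangle|.$$

We use the components of (3.1) one at a time. This gives each of the five terms in (3.2), the fourth being divided by $L$.

To replace $L$ by the square root of the rank, let $Z'$ be standard normal on the row space of $A\Sigma^{1/2}$. Then

$$\sqrt{2/\pi}\sum_j(A\Sigma A)_{jj}^{1/2}=E\|A\Sigma^{1/2}Z'\|_1\le\sqrt{\mathrm{rank}\,A}\ \max_{\|v\|_2=1}\|A\Sigma^{1/2}v\|_1.$$

Take the maximizing $v$, let $u=\mathrm{sign}(A\Sigma^{1/2}v)$, and set $M=uv^t/q$. Then $E\|MZ\|_{(q)}\le1$, and (4.1) applies. ■

Thus, for fixed $\lambda$, one plug-in estimate is optimal in order among all pairwise functionals, for all smooth parameters at once. Passing to triples or quadruples gains at most a constant factor.

### 6.2 Location and scatter

**Theorem 6.2. (Minimax bias of location and scatter)** *Let $\Theta=\{N(\mu,\Sigma):I/2\preceq\Sigma\preceq I\}$, $2\le q\le d$ and $0<\varepsilon\le\varepsilon_0$. Up to absolute constants, $B_q(\varepsilon,\Theta)$ is as follows.*

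| Parameter | Norm | Minimax bias |
|---|---|---|
| $\mu$ | Euclidean | $\varepsilon(1+\sqrt d/q)$ |
| $\Sigma$ | Operator | $\min\{1,\ \varepsilon(1+d/q^2)\}$ |
| $\Sigma$ | Frobenius | $\varepsilon+\min\{\varepsilon d/q^2,\ \sqrt{\varepsilon d}/q\}$ |
| $\Sigma$ | Trace | $\varepsilon(\sqrt d+d/q)$ |

**Proof.** By Theorem 3.1(a) and (3.2), confusable pairs satisfy

$$a^t\delta\le C\varepsilon\Big(1+\frac{\sqrt d}q\Big)\|a\|_2,\qquad \langle A,\Delta\rangle\le C\varepsilon\Big\{\Big(1+\frac{\sqrt d}q\Big)\|A\|_F+\frac d{q^2}\|A\|_{\rm op}\Big\}.$$

The four upper bounds follow by taking $a=\delta$, $A=\pm vv^t$, $A=\Delta$, and the matrix sign of $\Delta$, respectively. Here we use $\|\Delta\|_{\rm op}\le\min\{1,\|\Delta\|_F\}$.

For the lower bounds, start from $\Sigma=3I/4$ and put $x=\varepsilon d/q^2$. By (4.1), each of the following changes gives a confusable pair in $\Theta$:

- $\delta=c\varepsilon e_1$, or $\delta=c\varepsilon\mathbf 1/q$.
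- $\Delta=c\varepsilon e_1e_1^t$, or $\Delta=c\varepsilon I/\sqrt d$.
- $\Delta=cx\mathbf 1\mathbf 1^t/d$, if $x<1$.
- If $x\ge1$, a block-diagonal $\Delta$ with $\lfloor x\rfloor$ blocks $c\mathbf 1\mathbf 1^t/b$ of size $b=\lfloor d/\lfloor x\rfloor\rfloor$.

In the last case, assigning independent random signs to the blocks shows that $\|\Delta\|_\pi\le c/b\le2c\varepsilon/q^2$. Also, $\|\Delta\|_{\rm op}=c$ and $\|\Delta\|_F=c\sqrt{\lfloor x\rfloor}$.

These choices give all the terms except $\varepsilon d/q$ in the last row. For this term, take $\Delta=c\varepsilon I/q$. We place the Laplacian on the factor $g$ in the proof of Lemma 4.2, and use Lemma 4.1 with $\psi(t)=(t^2-1)/\sqrt2$. ■

We can make the following comments on these results:

- Dimension of order $\sqrt d$ is necessary, as well as sufficient, to reach the unrestricted minimax bias for all small $\varepsilon$.
- For $q=2$, an entrywise bound of order $\varepsilon$ implies only $\varepsilon d$ in Frobenius norm and $\varepsilon d^{3/2}$ in trace norm. The optimal pairwise orders on $\Theta$ are $\min\{\varepsilon d,\sqrt{\varepsilon d}\}$ and $\varepsilon d$.
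- On compact classes, the upper bounds are approached by estimates computed from samples, by the method of Yatracos (1985). Take a $t$-net of size $N$ for $D_q$. For each pair in the net, choose $f\in\mathcal F_q$ attaining half of their distance. Let $\hat P$ be the member of the net whose means of these functions are uniformly closest to the sample means. By Hoeffding's inequality, with probability at least $1-\alpha$,
$$D_q(\hat P,P)\le8\varepsilon+5t+4\sqrt{2\log(2N^2/\alpha)/n},$$
and Theorem 3.1(a) applies.

## 7 Examples

### 7.1 A regression coefficient

Let $(X,Y)$ be normal, with zero means, unit variances and eigenvalues at least $\lambda$. Let $\beta$ be the regression coefficient, $\sigma$ the residual SD, and $u$ the $j$th column of $\Sigma_{XX}^{-1}$. The classical influence function of $\beta_j$ is $F=(u^tx)(y-\beta^tx)$. Its two factors are independent, with variances $u_j$ and $\sigma^2$.

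Extend $u$ by a zero and put $w=(-\beta,1)$. The Hessian $uw^t+wu^t$ has rank at most two. Its norm $\|\cdot\|_\square$ lies between $1/2$ and $2$ times $\|u\|_1\|w\|_1$. For the lower bound, use the vectors $\mathrm{sign}\,u$ and $\mathrm{sign}\,w$ if $|w^t\mathrm{sign}\,u|\le\|w\|_1/2$, and use $\mathrm{sign}\,u$ twice otherwise.

By Theorem 6.1, $\gamma_q$ lies between $c\lambda$ and $C$ times

$$\Big(\sqrt{u_j}+\frac{\|u\|_1}q\Big)\Big(\sigma+\frac{1+\|\beta\|_1}q\Big).$$

For fixed $\lambda$, the pairwise approach therefore costs only a bounded factor exactly when $\|u\|_1$ and $\|\beta\|_1$ are both bounded.

### 7.2 Sequencing

The first step of the two-step procedure of Khan (2006) lists $m$ of the covariates for further study. In this example there are $d$ covariates, where $d\ge2k$ is a multiple of $k$. Let $\mathcal M_k$ be the class of normal distributions of $(X,Y)$ with unit variances, eigenvalues in $[1/4,2]$, and at most $2k$ nonzero regression coefficients.

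**Theorem 7.1. (Pairwise and $q$-wise sequencing)**

*(a) Let $C/k\le\varepsilon<1$, and consider any pairwise functional that returns $m$ covariates. For some $\varepsilon$-contaminated model in $\mathcal M_k$, there are $k$ covariates with coefficient $-1/(3\sqrt k)$ of which at most a fraction $m/(d-k)$ is returned.*

*(b) If $q\ge5\sqrt k$ and $0<\varepsilon\le\varepsilon_0$, there is a $q$-wise functional $\hat\beta$, with at most $2k$ nonzero entries, such that $\|\hat\beta-\beta\|_2\le C\varepsilon$ for all $\varepsilon$-contaminated models in $\mathcal M_k$.*

**Proof.** (a) Split the covariates into blocks $V_0,V_1,\dots$ of size $k$, and let $v_l=\mathbf 1_{V_l}/\sqrt k$. All the models below are centered and have $\Sigma_{XY}=v_0/2$. Under $P_0$ let $\Sigma_{XX}=I$. Under $P_l$, $l\ge1$, let

$$\Sigma_{XX}=I+(v_0v_l^t+v_lv_0^t)/2.$$

The eigenvalues of $P_l$ are $1$ and $1\pm1/\sqrt2$, and its regression coefficient is $(2v_0-v_l)/3$.

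Let $n_r$ be the standard bivariate normal density with correlation $r$. The bivariate marginals of $P_l$ and $P_0$ differ only on $V_0\times V_l$, where they are $n_{1/(2k)}$ and $n_0$.

Under $Q_0$, let $Y=0$ and let all the covariates in $V_l$ equal a common variable $\xi_l$. The $\xi_l$ are independent with the $N(0,2)$ density $g$. To define $Q_l$, change only the joint density of $(\xi_0,\xi_l)$, to

$$g\otimes g-\frac{1-\varepsilon}\varepsilon\,(n_{1/(2k)}-n_0).$$

This is nonnegative for $\varepsilon\ge C/k$, because $|\partial_rn_r|\le C\,g\otimes g$ for $0\le r\le1/2$. Both of its marginals are still $g$.

The distributions $(1-\varepsilon)P_l+\varepsilon Q_l$ all have the same bivariate marginals, and so produce the same list. Some block $V_l$, $l\ge1$, contributes at most $mk/(d-k)$ covariates to that list.

(b) Restrict two confusable models to $Y$ and the union of their supports. This leaves at most $4k+1$ variables and does not change the coefficients. By Corollary 3.1, the two covariance matrices differ by at most $C\varepsilon$ in Frobenius norm. Their regression coefficients then differ by at most $C\varepsilon$, and we use the functional of (2.1). ■

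The fraction in part (a) is essentially that of a list drawn at random.

## 8 Conclusion

The main contribution of this study is a formula for the robustness that $q$-dimensional marginals of normal data can provide. For standardized variables whose eigenvalues are bounded away from zero, it answers the three questions of Section 1.1. The cost for a smooth parameter is given by (1.1), up to the factor $L_F$. No pairwise method improves on the plug-in sensitivity by more than a constant. The cost becomes bounded once $q$ is of order $\sqrt d$.

Our results have some limitations. They concern casewise contamination and asymptotic bias, and the constants are not optimized. The lower bounds on the bias weaken as $\lambda\to0$. They do not apply to procedures that reweight or clean whole rows, since these are not pairwise. Finally, we do not claim that the optimal $q$-wise functionals can be computed quickly.

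## 9 Appendix

### 9.1 Proof of Lemma 3.1

(a) Take an optimal decomposition (3.1), and denote its three costs by $\eta_0,\eta_1,\eta_2$. With either sign, its three parts are bounded above by

$$\eta_0\Sigma,\qquad \eta_1\Sigma+MM^t/\eta_1,\qquad \tfrac12\sum_l|c_l|(u_lu_l^t+v_lv_l^t),$$

where $\Delta_2=\sum c_lu_lv_l^t$ is optimal. The second bound is omitted if $M=0$. Let $W$ be the sum of $MM^t/\eta_1$ and the third bound. Its diagonal entries are at most $(\eta_1+\eta_2)/q^2$.

(b) Let $S=S_q(F,P)$ and $\Omega=E_{\tilde P}(X-\mu)(X-\mu)^t$. Since $\nabla F=a+2A(x-\mu)$, inequality (2.4) gives

$$V:=\sum_j\{E_{\tilde P}(\partial_jF)^2\}^{1/2}\le\|a\|_1+2\sqrt b\sum_j(A\Sigma A)_{jj}^{1/2}+2\sum_j(AWA)_{jj}^{1/2}\le C\sqrt b\,qS.$$

For every $B\succeq0$ we have $\mathrm{tr}(BW)\le(b/q^2)(\sum_jB_{jj}^{1/2})^2$. The covariance matrix of $\tilde P$ is at most $\Omega$, so the Gaussian Poincaré inequality gives

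$$\mathrm{Var}_{\tilde P}(F)\le E_{\tilde P}\nabla F^t\Omega\nabla F\le b\big\{2\|\Sigma^{1/2}a\|_2^2+8\,\mathrm{tr}(A\Sigma A\Omega)\big\}+bV^2/q^2.$$

Finally,

$$\mathrm{tr}(A\Sigma A\Omega)\le b\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2+\frac b{q^2}\Big\{\sum_j(A\Sigma A)_{jj}^{1/2}\Big\}^2\le2bS^2.$$

Thus $\mathrm{Var}_{\tilde P}(F)\le Cb^2S^2$. The third term of (1.1) does not depend on the distribution. ■

### 9.2 Proof of Theorem 3.1(c)

We use the address function, a standard example in the analysis of decision trees. Let $r$ be odd and $q=2r$. The variables are $z\in\mathbb R^r$ and $y_s\in\mathbb R^n$ for $s\in\{-1,1\}^r$, so that $d=r+2^rn$.

Let $M$ have the entry $s_j/\sqrt r$ in row $y_{s,i}$ and column $z_j$, and zeros elsewhere. Put $P_t=N(0,I+t(M+M^t))$. The rows of $M$ have length at most one, so $\rho_q(P_0,P_t)\le qt$. For small $t>0$, the eigenvalues are at least $1/2$.

For $y\sim N(0,I_n)$, let $S=\sum_i\mathrm{sign}\,y_i$ and $\psi(y)=\sin\{r\arcsin(S/n)\}$. Up to sign, this is the Chebyshev polynomial of degree $r$ at $S/n$, so $\psi\in\mathcal F_r$. Moreover, $|\psi-rS/n|\le Cr^3|S/n|^3$. Taking $n$ to be a large absolute multiple of $r^2$, we obtain

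$$E\Big\{\psi(y)\sum_iy_i\Big\}=\sqrt{2/\pi}\,E(S\psi)\ge\sqrt{2/\pi}\,(r-Cr^3/n)\ge cr.$$

The function $f=\psi(y_{\mathrm{sign}\,z})$ belongs to $\mathcal F_q$. In the next sum only $s=\mathrm{sign}\,z$ contributes, so

$$\frac d{dt}E_{P_t}f\Big|_{t=0}=E\Big\{f\sum_{s,i}y_{s,i}\frac{s^tz}{\sqrt r}\Big\}\ge\frac{E\|z\|_1}{\sqrt r}\,cr.$$

The right-hand side is of order $r^{3/2}$. By (2.2), $\varepsilon_q\ge c\sqrt r\,\rho_q$ for small $t$. Since $L$ is of order $\sqrt r$, the claim follows as $r\to\infty$. ■
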